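# Bounded Instruments for Regression with Instance-Dependent Label Noise: Optimal Rates and Their Computational Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

In regression with noisy labels, the size of the noise often depends on the instance. For this setting, Guo, Wang and Yi bound the error of a Huber-type estimator by a multiple of $\sqrt{(d+s)/N}$ with probability $1-5e^{-s}$. They need sub-Gaussian features, more than two moments of the noise scale, and $N\gtrsim d(d+s)$. We remove all three conditions with a new estimator. Let $\sigma^2$ be the noise variance averaged over instances, and let $\mu$ be the $L_1$–$L_2$ constant of the features. The error is at most $C\sigma\mu^{-1}\sqrt{(d+s)/N}$ once $N\ge C(d+s)/\mu^2$. Both bounds are minimax optimal in every parameter, and the result extends to infinite variance. We then give convex programs of size $N^{O(m)}$ whose error, for fixed $\mu$, is of order $\sigma\{\sqrt{d/N}+(d/m)^{1/4}\sqrt{(s+m\log N)/N}\}$. Polynomial time therefore suffices for the optimal rate when $s+\log N\le\sqrt d$. A lower bound against low-degree polynomials matches the exponent $1/4$.

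## 1 Introduction

Regression labels are rarely corrupted evenly. Some instances are annotated accurately and others poorly, and the poorly annotated ones may have the most influential features. A guarantee for such data should depend on the average size of the noise, wherever that noise falls.

Guo, Wang and Yi [1] study a linear model on $d$ features with an unknown noise scale that depends on the instance and its label. Their main result [1, Theorem 4.2] concerns convex losses that are quadratic up to a threshold $\tau$. For suitable $\tau$, the minimizer has error $O(\sqrt{(d+s)/N})$ with probability $1-5e^{-s}$. The features must be sub-Gaussian, and the conditional standard deviation of the noise must have a moment of order above two. The constant depends on both conditions. The constraints on $\tau$ also force $\sigma^2N\gtrsim d(d+s)$.

The difficulty is that the gradient of a residual loss multiplies the noise by the features, so noise at large features is amplified. We instead test residuals against *instruments*, by which we mean vectors in $[-1,1]^N$ computed from the features. The variance of such a test is controlled by the total noise variance alone. This leads to three results.

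1. **The optimal rate.** We obtain the rate of [1] from the average noise variance and an $L_1$–$L_2$ condition on the features, with $N\gtrsim d+s$. This condition is necessary. A version of the prediction bound holds for arbitrary features.
2. **A convex algorithm.** In polynomial time, we lose at most a factor $d^{1/4}$ on the confidence term, up to a logarithm. More computation reduces this factor.
3. **A matching barrier.** Improving that trade-off by a power of $d$ would solve a testing problem on which polynomials of the corresponding degree fail.

## 2 Related Work

**Heavy-Tailed Regression.** The analysis in [1] builds on adaptive Huber regression [2, 3]. Tournaments and trimmed risks allow heavy-tailed features [4, 5, 6], as do spectral and filtering algorithms [7, 8]. Tajdini et al. [9] obtain the optimal rate $((d+s)/N)^{1-1/p}$ when the features have four moments and the conditional $p$th moment of the noise is uniformly bounded. These guarantees rely on independent noise, a uniform conditional bound, a higher noise moment, or a mixed moment of noise and features. All of these can fail for Gaussian features and noise of variance one. Our bounds use only the unconditional moment.

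**Average Noise Moments.** The closest work is that of Baraud and Maillard [10]. They test residuals against the signs of differences of candidate functions. For a fixed design, they bound the *expected* absolute error by $C\sigma_p(d/N)^{1-1/p}$, where $\sigma_p^p$ is the average $p$th noise moment. Boosting confidence by sample splitting [11] would give $\sqrt{ds/N}$ for $p=2$. Our first estimator combines their statistic with trimming, in the spirit of [12], and obtains $\sqrt{(d+s)/N}$ under random design. Its lower bounds use the rare-outlier idea of [13].

**Computation.** Our convex program combines the residual variables of [1, Section 4.1.2] with bounded-influence regression [14]. It also uses iterative outlier removal [15], the $\ell_1$ decoding argument [16], and Maurey's sampling method [17]. The barrier uses moment matching along a hidden direction [18] and the low-degree method [19]. Computational barriers have been studied for contaminated responses [20] and for other heteroskedastic models [21]. To our knowledge, the trade-off below and its threshold at $s\asymp\sqrt d$ are new.

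## 3 Preliminaries

We observe $N$ independent copies of $(Z,\widetilde Y)\in\mathbb R^d\times\mathbb R$, where

$$\widetilde Y=\langle Z,\theta^*\rangle+\nu,\qquad \mathbb E(\nu\mid Z)=0. \tag{1}$$

For $p\in(1,2]$, let $\sigma_p>0$ satisfy $\mathbb E|\nu|^p\le\sigma_p^p$, and write $\sigma=\sigma_2$. The model of [1] is the case $\nu=\varepsilon'+\varsigma(X,Y)\varepsilon''$, with the same $\sigma$.

When $\Sigma=\mathbb E(ZZ^\top)$ is finite and positive definite, define

$$\|u\|_\Sigma=\|\Sigma^{1/2}u\|_2,\qquad \mu=\min_{\|u\|_\Sigma=1}\mathbb E|\langle Z,u\rangle|\in(0,1].$$

Hölder's inequality gives $\mu\ge\min_{\|u\|_\Sigma=1}(\mathbb E\langle Z,u\rangle^4)^{-1/2}$, so $\mu$ is bounded below for sub-Gaussian features. A lower bound on $\mu$ does not require any moment above the second. Throughout, $c$ and $C$ denote positive absolute constants.

## 4 Bounded Instruments: Regression under Average Noise Moments

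Section 4.1 determines the optimal error. Section 4.2 develops the convex estimator, and Section 4.3 gives the computational barrier. All proofs are in Appendix A.

### 4.1 Statistical Limit: Trimmed Sign Instruments

#### 4.1.1 Estimator and Guarantee

Let $k=\lceil d+s\rceil+1$. For a residual vector $r\in\mathbb R^N$, define

$$\mathcal D(r)=\min_{|S|\le3k}\ \max_{|S'|\le3k}\ \max_{u\in\mathbb R^d}\Big|\sum_{i\notin S\cup S'}r_i\operatorname{sgn}\langle Z_i,u\rangle\Big|. \tag{2}$$

The set $S$ discards gross label errors. The set $S'$ allows two candidates to be compared even when they discard different samples. Let $\widehat\theta$ minimize $\mathcal D\big((\widetilde Y_i-\langle Z_i,\theta\rangle)_{i\le N}\big)$. A minimizer exists, because the objective is a minimum of finitely many nonnegative convex piecewise linear functions. The estimator needs no knowledge of $p$, $\sigma_p$, $\Sigma$ or $\mu$.

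**Theorem 4.1.** *Assume (1). Let $p\in(1,2]$, $s\ge1$ and $N\ge C(d+s)$, and set*

$$r_N=\sigma_p\Big(\frac{d+s}{N}\Big)^{1-1/p}.$$

*With probability at least $1-e^{-s}$, the following hold.*

*(i) If $\Sigma$ is finite and positive definite and $N\ge C(d+s)/\mu^2$, then*
$$\|\widehat\theta-\theta^*\|_\Sigma\le Cr_N/\mu.$$

*(ii) For an arbitrary feature distribution, an independent copy $Z_{\rm new}$, and all $\gamma\ge C\{d\log(eN/d)+s\}/N$,*
$$\mathbb P\big(|\langle Z_{\rm new},\widehat\theta-\theta^*\rangle|>Cr_N/\gamma\ \big|\ \text{data}\big)\le\gamma.$$

**Remark 4.2.** For $p=2$ and sub-Gaussian features, part (i) gives the estimation bound of [1] without its other regularity conditions. Applying the sub-Gaussian tail bound to $Z_{\rm new}$, conditionally on the data, then gives the prediction bound $O(\sigma\sqrt{(ds+s^2)/N})$ of [1].

#### 4.1.2 Optimality

Fix $p$, $\sigma_p$, $N$ and $s\ge2$. Call an error $r$ *unavoidable* for a feature distribution if, for every estimator, some model (1) with these features and $\mathbb E|\nu|^p\le\sigma_p^p$ has $\mathbb P(\|\widehat\theta-\theta^*\|_\Sigma\ge r)>e^{-s}$.

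**Theorem 4.3.**

*(i) For every feature distribution with finite positive definite $\Sigma$, and every $N\ge s$, the error $c\mu^{-1}\sigma_p(s/N)^{1-1/p}$ is unavoidable.*

*(ii) For every $d$ and $\mu\in(0,1/2]$, there is a feature distribution with constant $\mu$ that has two properties. If $N\ge(d+s)/\mu^2$, the error $cr_N/\mu$ is unavoidable. If $N\le c(d+s)/\mu^2$, every finite error is unavoidable.*

Taking $s\ge d$ in part (i) shows that, for each feature distribution, the best constant in front of $r_N$ that works for all $s$ is of order $1/\mu$. The next result shows that the change of estimator is also necessary.

**Proposition 4.4.** *Let $d=1$, $s\ge2$, $N\ge16s$ and $\sigma\le\tau\le\sigma\sqrt{N/s}$. There is a model (1) with $\mu\ge1/2$ and $\mathbb E\nu^2\le\sigma^2$ in which the following holds with probability greater than $e^{-s}$. For every convex loss that equals $t^2/2$ on $[-\tau,\tau]$, the empirical risk minimizer has error at least $c\sqrt{\sigma\tau}\,(s/N)^{1/4}$.*

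This covers the whole loss family of [1]. At the usual threshold $\tau\asymp\sigma\sqrt{N/s}$, its worst-case error does not decrease with $N$.

### 4.2 Efficient Estimation: A Convex Residual Program

Evaluating (2) requires a search over half-spaces. We now build a tractable set of instruments for $p=2$. The construction uses $\mu$, which may be replaced throughout by a known lower bound. It uses neither $\sigma$ nor $\Sigma$. Fix an integer $1\le m\le d$ and set

$$k=\lceil s+m\log(2N)\rceil,\qquad \lambda=\frac{16\sqrt d}{\mu^2N},\qquad A=\mu^2\sqrt{Nk/d}.$$

For $I\subset\{1,\dots,N\}$ and $z$ in the span of $(Z_i)_{i\in I}$, let

$$|z|_I=\min\Big\{\|h\|_\infty:\sum_{i\in I}h_iZ_i=z\Big\}=\sup\Big\{\langle z,u\rangle:\sum_{i\in I}|\langle Z_i,u\rangle|\le1\Big\}. \tag{3}$$

The second equality is linear programming duality.

**Screening.** Start from $I=\{1,\dots,N\}$. While some $i\in I$ has $|Z_i|_I>\lambda$, delete it. Let $\mathbf Z$ be the matrix of retained feature rows, and let $\widetilde{\mathbf Y}$ be the vector of retained labels.

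**Instruments.** The linear instruments are
$$\mathcal H_{\rm lin}=\{h\in\operatorname{range}(\mathbf Z):\|h\|_\infty\le1,\ \|h\|_2\le A\}.$$
An *anchor* is a nonzero average of $m$ vectors from $\{\pm Z_i:i\in I\}$, with repetition allowed. For each anchor $z$, solve (3) and rescale to obtain $h^z\in[-1,1]^I$ with $\mathbf Z^\top h^z=z/|z|_I$. Let $\mathcal H$ consist of $\mathcal H_{\rm lin}$ and all the $h^z$, and put $\mathcal T(r)=\sup_{h\in\mathcal H}|\langle h,r\rangle|$.

**Residual program.** Let $(\widehat\theta_m,\widehat\xi)$ minimize

$$\|\widetilde{\mathbf Y}-\mathbf Z\theta-\xi\|_1+6k\|\xi\|_\infty+\mathcal T(\xi). \tag{4}$$

The first term absorbs gross errors, and the second limits the size of the residual variables. The third prevents those variables from absorbing signal. Conic duality gives

$$\sup_{h\in\mathcal H_{\rm lin}}\langle h,r\rangle=\min\big\{A\|r_1\|_2+\|r_2\|_1:\ \mathbf Z^\top(r-r_1-r_2)=0\big\}. \tag{5}$$

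The procedure thus consists of $N^{O(m)}$ linear programs and one second-order cone program of size $N^{O(m)}$.

**Theorem 4.5.** *Assume (1), with $\mathbb E\nu^2\le\sigma^2$ and $\Sigma$ finite and positive definite. If $s\ge1$ and $N\ge C\mu^{-2}(d+k\sqrt{dm})$, then with probability at least $1-e^{-s}$,*

$$\|\widehat\theta_m-\theta^*\|_\Sigma\le\frac{C\sigma}{\mu^3}\left\{\sqrt{\frac dN}+\Big(\frac dm\Big)^{1/4}\sqrt{\frac{s+m\log(2N)}N}\right\}.$$

Regard $\mu$ as fixed. If $s+\log N\le\sqrt d$, the choice $m=1$ attains the minimax rate in polynomial time from $N\gtrsim d$ samples. If $\sqrt d\le s\le d/\log(2N)$ and $N\gtrsim s^2$, the choice $m=\lceil s^2/d\rceil$ attains it with size $N^{O(s^2/d)}$.

### 4.3 Computational Limit: A Matching Low-Degree Barrier

In the low-degree method [19], polynomials of degree $D$ serve as a model for algorithms whose running time is roughly $N^{D}$. We show that the factor $(d/m)^{1/4}$ is sharp in this model.

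**Theorem 4.6.** *Fix $\alpha\in(0,1)$ and $\kappa>0$. There is $K=K(\alpha,\kappa)$ with the following property. Let $d\to\infty$, $D=d^\alpha$, $2\le s\le d$ and $N\ge d^K$. Then there are distributions $\mathbb Q_0,\mathbb Q_1$ on data sets of size $N$ such that:*

*(i) Suppose that an estimator satisfies*
$$\|\widehat\theta-\theta^*\|_\Sigma\le d^{-\kappa}(d/D)^{1/4}\sqrt{s/N}$$
*with probability at least $1-e^{-s}$ in every model (1) with $\mu\ge1/2$ and $\mathbb E\nu^2\le9$. For large $d$, thresholding $\|\widehat\theta\|_2$ distinguishes $\mathbb Q_0$ from $\mathbb Q_1$ with both error probabilities at most $e^{-s/2}$.*

*(ii) Uniformly over polynomials $f$ of degree at most $D$ in the data,*
$$|\mathbb E_{\mathbb Q_1}f-\mathbb E_{\mathbb Q_0}f|\le o(1)\sqrt{\operatorname{Var}_{\mathbb Q_0}f}.$$

For example, let $s^2/d=d^{\gamma}$ with $0<\gamma\le1$. A minimax estimator then meets the hypothesis of (i) for every $\alpha<\gamma$ and small enough $\kappa$. The quantity $s^2/d$ therefore governs both the algorithm and the barrier.

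**Remark 4.7.** Theorem 4.6 is an unconditional statement about polynomials. For general algorithms it is only evidence of hardness, since low-degree predictions can fail [22, 23].

## 5 Conclusion

An average moment of the label noise suffices for optimal high-confidence regression, and the features enter the optimal bound through the single constant $\mu$. For fixed $\mu$ and finite variance, a polynomial-time convex program attains this rate when $s+\log N\le\sqrt d$. For larger $s$, we give a trade-off between computation and accuracy whose exponent is matched by a low-degree barrier. Appendix B discusses limitations.

# Appendix

## A Technical Details

**Notation.** We write $\mathbb E_Z$ for expectation conditional on $Z_1,\dots,Z_N$. Let $\phi_R(t)=\min(|t|,R)$, and note that

$$\phi_R(t)\ge|t|-t^2/(4R). \tag{A.1}$$

### A.1 Preliminaries

We use four standard facts, for $k\ge1$.

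**(F1) Chernoff's bound.** If a sum of independent $[0,1]$-valued variables has mean at most $k$, it exceeds $3k$ with probability at most $e^{-k}$.

**(F2) Talagrand's inequality [24].** Let $W=\sup_f|\sum_if_i(V_i)|$ over a separable family, with $V_i$ independent. Suppose that $\mathbb Ef_i(V_i)=0$, $|f_i|\le B$ and $\sum_i\mathbb Ef_i(V_i)^2\le v$ for every $f$. Then $W\le2\mathbb EW+C(\sqrt{vk}+Bk)$ with probability at least $1-e^{-k}$. For a family with at most $e^k$ members, Bernstein's maximal inequality [25] gives $\mathbb EW\le C(\sqrt{vk}+Bk)$.

**(F3) VC bounds [25, 26].** Let $H$ range over open affine half-spaces of $\mathbb R^d$. For fixed points $z_i$, fixed reals $a_i$ and independent random signs $\epsilon_i$,
$$\mathbb E\sup_H\Big|\sum_i\epsilon_ia_i\mathbf 1(z_i\in H)\Big|\le C\sqrt d\,\|a\|_2.$$
Also, let $P_N$ be the empirical measure of $N>d$ independent draws from $P$. With probability at least $1-e^{-k}$, every $H$ satisfies
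$$P(H)\le2P_N(H)+C\{d\log(eN/d)+k\}/N.$$

**(F4) Matrix Chernoff bound [27].** If $V_1,\dots,V_N\in\mathbb R^d$ are independent, $\|V_i\|_2\le R$ and $\mathbb EV_iV_i^\top\preceq I_d$, then $\|\sum_iV_iV_i^\top\|_2\le2N+R^2(k+\log d)$ with probability at least $1-e^{-k}$.

For an integer $1\le k\le N$, define

$$\tau=\sigma_p(N/k)^{1/p},\quad S^*=\{i:|\nu_i|>\tau\},\quad \xi_i^*=\nu_i\mathbf 1(i\notin S^*),\quad \bar\xi=\xi^*-\mathbb E_Z\xi^*.$$

**Lemma A.1.** *Let $\mathcal H\subset[-1,1]^N$ depend only on the features. Suppose that $\mathbb E_Z\sup_{h\in\mathcal H}|\langle h,\bar\xi\rangle|\le Ck\tau$ whenever $\mathbb E_Z\|\bar\xi\|_2^2\le3k\tau^2$. Then, with probability at least $1-4e^{-k}$,*
$$|S^*|\le3k\qquad\text{and}\qquad\sup_{h\in\mathcal H}|\langle h,\xi^*\rangle|\le C'k\tau,$$
*where $C'$ is an absolute constant.*

*Proof.* By (1), $\mathbb E_Z\xi_i^*=-\mathbb E_Z\{\nu_i\mathbf 1(|\nu_i|>\tau)\}$. Hence each of
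$$\mathbf 1(i\in S^*),\qquad |\mathbb E_Z\xi_i^*|/\tau,\qquad \mathbb E_Z(\xi_i^*)^2/\tau^2$$
lies in $[0,1]$ and has mean at most $\mathbb E|\nu|^p/\tau^p\le k/N$. By (F1), all three sums over $i$ are at most $3k$, except with probability $3e^{-k}$.

The last two sums depend only on the features. When both are at most $3k$, we have $|\langle h,\mathbb E_Z\xi^*\rangle|\le3k\tau$ for all $h\in\mathcal H$, and $\mathbb E_Z\|\bar\xi\|_2^2\le3k\tau^2$. Now apply (F2) conditionally to $\sup_h|\langle h,\bar\xi\rangle|$, with $B=2\tau$ and $v=3k\tau^2$. ∎

**Lemma A.2.** *Let $V_i$ be independent copies of $V$, where $\mathbb EVV^\top\preceq I_d$, and let $R>0$. With probability at least $1-e^{-k}$,*
$$\sup_{\|u\|_2=1}\Big|\frac1N\sum_i\phi_R(\langle V_i,u\rangle)-\mathbb E\phi_R(\langle V,u\rangle)\Big|\le C\Big(\sqrt{\frac{d+k}N}+\frac{Rk}N\Big).$$

*Proof.* By symmetrization and contraction, the expected supremum is at most $4N^{-1}\mathbb E\|\sum_i\epsilon_iV_i\|_2\le4\sqrt{d/N}$. Apply (F2) with $B=R$ and $v=N$. ∎

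### A.2 Proof of Theorem 4.1

Let $\Delta=\widehat\theta-\theta^*$. Since $k\le2(d+s)$, we have $k\tau/N\le2r_N$.

**Step 1: Upper bounding $\mathcal D(\nu)$.** Let $\mathcal H$ consist of the vectors $(\operatorname{sgn}\langle Z_i,u\rangle)_i$. Each is a difference of two half-space indicators. Symmetrization and (F3) give
$$\mathbb E_Z\sup_{h\in\mathcal H}|\langle h,\bar\xi\rangle|\le C\sqrt d\,(\mathbb E_Z\|\bar\xi\|_2^2)^{1/2}.$$
As $d\le k$, Lemma A.1 applies. On its event, choose $S=S^*$ in (2). Deleting $S'$ changes each sum by at most $3k\tau$, so $\mathcal D(\nu)\le Ck\tau$.

**Step 2: Bounding the error on the sample.** Put $\widehat r_i=\nu_i-\langle Z_i,\Delta\rangle$. Let $S_0$ and $S_1$ attain the minima in $\mathcal D(\nu)$ and $\mathcal D(\widehat r)$. Take $u=\Delta$ in (2), with $S'=S_1$ for $\nu$ and $S'=S_0$ for $\widehat r$. Then

$$\sum_{i\notin S_0\cup S_1}|\langle Z_i,\Delta\rangle|=\sum_{i\notin S_0\cup S_1}(\nu_i-\widehat r_i)\operatorname{sgn}\langle Z_i,\Delta\rangle\le\mathcal D(\nu)+\mathcal D(\widehat r)\le2\mathcal D(\nu)\le Ck\tau. \tag{A.2}$$

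**Step 3: Estimation.** Apply Lemma A.2 with $V=\Sigma^{-1/2}Z$ and $R=1/\mu$. By (A.1), the expectation there is at least $3\mu/4$. Deleting $6k$ terms lowers the empirical average by at most $6k/(\mu N)$. When $N\ge Ck/\mu^2$, the left side of (A.2) is therefore at least $\mu N\|\Delta\|_\Sigma/2$. This proves (i).

**Step 4: Prediction.** By (A.2), for each $t>0$, at most $6k+Ck\tau/t$ samples have $|\langle Z_i,\Delta\rangle|>t$. Apply the second bound of (F3) to the two half-spaces $\{z:\pm\langle z,\Delta\rangle>t\}$. This gives
$$\mathbb P(|\langle Z_{\rm new},\Delta\rangle|>t\mid\text{data})\le\frac{Cr_N}t+C\,\frac{d\log(eN/d)+s}N.$$
Taking $t$ to be a large multiple of $r_N/\gamma$ proves (ii). The total failure probability is at most $6e^{-k}\le e^{-s}$. ∎

### A.3 Proof of Theorem 4.3

**Part (i).** Let $u$ attain the minimum defining $\mu$, and put $t=\langle Z,u\rangle$. Set
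$$\epsilon=\frac s{4N},\qquad w=\min\Big(1,\frac{\epsilon|t|}\mu\Big),\qquad T=\sigma_p(2\epsilon)^{-1/p},\qquad a=\frac{T\epsilon}\mu.$$
Under $P_0$, let $\widetilde Y=0$. Under $P_1$, let $\widetilde Y=atB/w$, where $B\mid Z\sim\operatorname{Bernoulli}(w)$ and $0/0=0$. The two parameters are $0$ and $au$.

Under $P_1$, the noise vanishes if $w\in\{0,1\}$, and otherwise $|\nu|=T|B-w|$. Since $\mathbb Ew\le\epsilon$, we get $\mathbb E|\nu|^p\le T^p\,\mathbb E|B-w|\le2T^p\epsilon=\sigma_p^p$.

Both laws dominate the measure $(1-w)P_Z\otimes\delta_0$. Their $N$-fold products thus share mass at least $(1-\epsilon)^N\ge e^{-s/2}$. Under one of them, the error is at least $a/2$ with probability at least $e^{-s/2}/2>e^{-s}$.

**Part (ii), large $N$.** Let $q=\pi\mu^2/2<1/2$ and $Z=BG/\sqrt q$, where $B\sim\operatorname{Bernoulli}(q)$ and $G\sim\mathcal N(0,I_d)$ are independent. Then $\Sigma=I_d$ and the $L_1$–$L_2$ constant is $\mu$. Part (i) suffices if $d\le s$, so assume $d>s$. In particular, $d\ge3$.

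Set $\epsilon=d/N\le q$, $T=\sigma_p\epsilon^{-1/p}/3$ and $a=T\epsilon/(10\sqrt q)$. For $\|\theta\|_2\le a$, let
$$\widetilde Y=BB'\big(q\langle Z,\theta\rangle/\epsilon+TG'\big),$$
with further independent variables $B'\sim\operatorname{Bernoulli}(\epsilon/q)$ and $G'\sim\mathcal N(0,1)$. Then (1) holds with parameter $\theta$. The event $BB'=1$ has probability $\epsilon$, and given this event $\widetilde Y$ is centered Gaussian with variance at most $2T^2$. By conditional Jensen,
$$\|\nu\|_{L_p}\le2\|\widetilde Y\|_{L_p}\le2\sqrt2\,T\epsilon^{1/p}\le\sigma_p.$$

The Kullback–Leibler divergence between any two of the sample laws is at most
$$N\epsilon\cdot\frac{q(2a)^2}{2\epsilon^2T^2}=\frac d{50}.$$
The ball of radius $a$ contains $2^d$ points at mutual distance at least $a/2$. By Fano's inequality, for one of them the error is at least $a/4$ with probability at least $1-(d/50+\log2)/(d\log2)>1/2$. Finally, $a/4\ge cr_N/\mu$.

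**Part (ii), small $N$.** Use the same features. For small enough $c$, we have $qN\le\max(d,s)/4$. If $d\ge s$, Markov's inequality shows that fewer than $d$ features are nonzero with probability at least $3/4$. If $s>d$, all features vanish with probability $(1-q)^N\ge e^{-s/2}$. In both cases, the features fail to span $\mathbb R^d$ with probability at least $e^{-s/2}$.

Take $\nu=0$ and draw $\theta^*\sim\mathcal N(0,T^2I_d)$. Given the features, the component of $\theta^*$ orthogonal to their span is independent of the labels. Letting $T\to\infty$ proves the claim. ∎

### A.4 Proof of Proposition 4.4

Set
$$\epsilon=\frac s{4N},\qquad L^2=\frac\tau{4\sigma}\sqrt{\frac Ns}\in\Big[1,\frac N{4s}\Big],\qquad b=\sigma L^2\sqrt{\frac\epsilon2}=\frac{\tau}{4\sqrt8}.$$
Let $Q$ put mass $L^{-2}$ at $(Z,\widetilde Y)=(L,b)$ and the remaining mass at $(1,0)$. Let $P=(1-\epsilon)Q+\epsilon\delta_{(L,-T)}$, where $T=(1-\epsilon)b/(\epsilon L^2)$.

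Under $P$, we have $\mathbb E(\widetilde Y\mid Z)=0$ and $\mathbb E\widetilde Y^2\le b^2/L^2+b^2/(\epsilon L^4)\le\sigma^2$. Also $Z\ge1$ and $\mathbb EZ^2\le3$, so $\mu\ge1/\sqrt3$.

Under $Q^N$, let $n$ count the samples equal to $(L,b)$. Its mean is $N/L^2\ge8$, so Chebyshev's inequality gives $nL^2\ge N/2$ with probability at least $1/2$. On this event, the least-squares coefficient is
$$\frac{nLb}{nL^2+N-n}\in\Big[\frac b{3L},\frac bL\Big].$$
All its residuals lie in $(-\tau,\tau)$. It is therefore a strict local minimizer for each of the stated losses, and by convexity it is the unique global minimizer.

Since $P^N\ge e^{-s/2}Q^N$, such samples occur under $P^N$ with probability at least $e^{-s/2}/2>e^{-s}$. The error is then at least $b/(3L)=c\sqrt{\sigma\tau}(s/N)^{1/4}$. ∎

### A.5 Proof of Theorem 4.5

The construction is equivariant under invertible linear maps of the features, so we may take $\Sigma=I_d$. Here $p=2$, and hence $k\tau=\sigma\sqrt{Nk}$.

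**Step 1: Properties of the retained features.** Let $I_0=\{i:\|Z_i\|_2\le4\sqrt d/\mu\}$ and $V=Z\mathbf 1(\|Z\|_2\le4\sqrt d/\mu)$. For unit $u$, the Cauchy–Schwarz and Markov inequalities give $\mathbb E|\langle V,u\rangle|\ge3\mu/4$. By (A.1), $\mathbb E\phi_{1/\mu}(\langle V,u\rangle)\ge\mu/2$. Apply Lemma A.2 and then (3). With probability at least $1-e^{-k}$, every $I\supset I_0$ satisfies

$$\sum_{i\in I}|\langle Z_i,u\rangle|\ge\frac{\mu N}4\|u\|_2\quad\text{and}\quad|z|_I\le\frac{4\|z\|_2}{\mu N}\qquad\text{for all }u,z. \tag{A.3}$$

In particular, $|Z_i|_I\le\lambda$ for $i\in I_0$. By induction, screening never deletes a member of $I_0$. From now on, $I$ is the final set, and it satisfies (A.3).

Put $R=3\lambda N=48\sqrt d/\mu^2$. By Lemma A.2 and the sample-size condition, with probability at least $1-e^{-k}$, all unit $u$ satisfy $\sum_{i\le N}\phi_R(\langle Z_i,u\rangle)\le2N$. Suppose that the longest retained row $Z_j$ has length $M>R$, and take $u=Z_j/M$. Since $|Z_j|_I\le\lambda$,
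$$M\le\lambda\sum_{i\in I}|\langle Z_i,u\rangle|\le\frac{\lambda M}R\sum_{i\in I}\phi_R(\langle Z_i,u\rangle)\le\frac{2M}3.$$
This is a contradiction, so every retained row has length at most $R$.

Apply (F4) to $Z_i\mathbf 1(\|Z_i\|_2\le R)$, and use $k\ge\log d$ and $N\ge k\sqrt{dm}/\mu^2$. With probability at least $1-e^{-k}$,

$$\|\mathbf Z\|_2^2\le2N+2R^2k\le C\mu^{-2}N\sqrt{d/m}. \tag{A.4}$$

**Step 2: Upper bounding $\mathcal T(\xi^*)$.** From here on, noise vectors are restricted to $I$. Equivalently, instruments are extended by zero.

Let $\Pi$ be the orthogonal projection onto $\operatorname{range}(\mathbf Z)$. By screening, every $y$ in this range satisfies $|y_i|\le\lambda\|y\|_1\le\lambda\sqrt N\|y\|_2$. Thus $\Pi_{ii}\le\lambda^2N$. The coordinates of $\bar\xi$ are conditionally independent and centered. Whenever $\mathbb E_Z\|\bar\xi\|_2^2\le3k\tau^2$, it follows that
$$\mathbb E_Z\sup_{h\in\mathcal H_{\rm lin}}|\langle h,\bar\xi\rangle|\le A\Big(\sum_i\Pi_{ii}\mathbb E_Z\bar\xi_i^2\Big)^{1/2}\le A\lambda\sqrt{3Nk}\,\tau=16\sqrt3\,k\tau.$$
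There are at most $(2N)^m\le e^k$ anchors, so (F2) bounds their contribution by $Ck\tau$. By Lemma A.1, with probability at least $1-4e^{-k}$, we have $|S^*|\le3k$ and $\mathcal T(\xi^*)\le Ck\tau$.

The rest of the proof is deterministic. The total failure probability is at most $7e^{-k}\le e^{-s}$.

**Step 3: Testing the error against the instruments.** Define
$$\Delta=\widehat\theta_m-\theta^*,\qquad y=\mathbf Z\Delta,\qquad o=\nu-\xi^*,\qquad \widehat o=\widetilde{\mathbf Y}-\mathbf Z\widehat\theta_m-\widehat\xi.$$
Then $y=\xi^*-\widehat\xi-(\widehat o-o)$. The vector $o$ is supported on $S=S^*\cap I$, and $\xi^*$ vanishes there. Hence
$$\|\widehat o-o\|_1\le\|\widehat o\|_1-\|o\|_1+2\|(\widehat o-o)_S\|_1\le\|\widehat o\|_1-\|o\|_1+6k\big(\|\widehat\xi\|_\infty+\|y\|_\infty\big).$$
Comparing the minimizer of (4) with $(\theta^*,\xi^*)$ gives
$$\|\widehat o\|_1+6k\|\widehat\xi\|_\infty+\mathcal T(\widehat\xi)\le\|o\|_1+6k\tau+\mathcal T(\xi^*).$$
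The function $\mathcal T$ is a seminorm bounded by $\|\cdot\|_1$. Combining the last two displays,
$$\mathcal T(y)\le\mathcal T(\xi^*)+\mathcal T(\widehat\xi)+\|\widehat o-o\|_1\le2\mathcal T(\xi^*)+6k\tau+6k\|y\|_\infty.$$

Each nonzero retained $Z_i$ is an anchor, so $|y_i|=|Z_i|_I\,|\langle h^{Z_i},y\rangle|\le\lambda\mathcal T(y)$. The sample-size condition gives $6k\lambda\le1/2$. Therefore

$$\rho:=\mathcal T(y)\le Ck\tau=C\sigma\sqrt{Nk}. \tag{A.5}$$

**Step 4: Recovering the Euclidean error.** By (5), there are $y',y''$ with
$$\mathbf Z^\top(y-y'-y'')=0,\qquad\|y'\|_2\le\rho/A,\qquad\|y''\|_1\le\rho.$$
Since $y=\mathbf Z\Delta$, it follows that

$$\|y\|_2^2\le\frac\rho A\|y\|_2+\langle y,y''\rangle,\qquad\|\mathbf Z^\top y''\|_2\le\|\mathbf Z\|_2\Big(\|y\|_2+\frac\rho A\Big). \tag{A.6}$$

Suppose $y''\ne0$. Draw $m$ indices independently with probabilities $|y_i''|/\|y''\|_1$. Let $z$ be the average of the corresponding vectors $\operatorname{sgn}(y_i'')Z_i$. With expectation over this draw,
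$$\mathbb Ez=\mathbf Z^\top y''/\|y''\|_1,\qquad\mathbb E\|z\|_2\le\|\mathbb Ez\|_2+R/\sqrt m.$$
Each value of $z$ is zero or an anchor. By (A.3), $\langle z,\Delta\rangle\le|z|_I\,\rho\le4\rho\|z\|_2/(\mu N)$. Taking expectations and multiplying by $\|y''\|_1$ gives

$$\langle y,y''\rangle\le\frac{4\rho}{\mu N}\Big(\|\mathbf Z^\top y''\|_2+\frac{\rho R}{\sqrt m}\Big). \tag{A.7}$$

This also holds if $y''=0$. Now set
$$e_1=\frac\rho A,\qquad e_2=\frac{4\rho\|\mathbf Z\|_2}{\mu N},\qquad e_3=\Big(\frac{4\rho^2R}{\mu N\sqrt m}\Big)^{1/2}.$$
By (A.6) and (A.7), $\|y\|_2^2\le(e_1+e_2)\|y\|_2+e_1e_2+e_3^2$. Hence $\|y\|_2\le2(e_1+e_2+e_3)$. By (A.4) and (A.5),
$$e_1\le C\sigma\mu^{-2}\sqrt d,\qquad e_2+e_3\le C\sigma\mu^{-2}(d/m)^{1/4}\sqrt k.$$
Finally, (A.3) gives $\|\Delta\|_2\le4\|y\|_1/(\mu N)\le4\|y\|_2/(\mu\sqrt N)$. ∎

### A.6 Proof of Theorem 4.6

Decreasing $\kappa$ strengthens the claim, so assume $\kappa\le(1-\alpha)/2$. Fix an integer $J\ge2$ with $2J\kappa\ge1$, and take $K=J+2$. Constants in $O(\cdot)$ may depend on $J$. Put
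$$L=d^{-\kappa/2}(d/D)^{1/4}\in[1,d^{1/4}],\qquad\eta=\sqrt{s/(2N)}.$$
Since $s\le d$ and $N\ge d^{J+2}$,

$$\eta L^{2J+1}\to0\qquad\text{and}\qquad N\eta^4L^4\to0. \tag{A.8}$$

Let $\varphi$ be the standard normal density and $H_j$ the monic Hermite polynomials. We use the identity $\int H_j(t)\varphi(t-x)\,dt=x^j$. We also use Cramér's inequality, which implies $|H_j|\le2\sqrt{j!}$ on $[-1,1]$.

**Step 1: A density with nearly Gaussian low moments.** By invertibility of a Vandermonde matrix, there are $c_1,\dots,c_J$, depending only on $J$, such that
$$\sum_l|c_l|=1,\qquad\sum_lc_l\,l=-c_*<0,\qquad\sum_lc_l\,l^j=0\quad(j=3,5,\dots,2J-1).$$
Set
$$\beta=c_*\eta L,\qquad\Gamma(t)=\eta\sum_l|c_l|\,\varphi\big(t-\operatorname{sgn}(c_l)\,lL\big),\qquad\gamma_j=\int H_j\Gamma.$$
Then $\gamma_1=-\beta$, and $\gamma_j=0$ for odd $j$ with $3\le j<2J$. Also $|\gamma_j|\le\eta(JL)^j$ for all $j$.

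The Gram matrix of $H_0,H_2,\dots,H_{2J}$ on $[-1,1]$ is invertible. Hence there is an even function $g$, supported on $[-1,1]$, with
$$\int H_jg=-\gamma_j\quad(j=0,2,\dots,2J),\qquad\|g\|_\infty=O(\eta L^{2J}).$$
For large $d$, the function $a=\varphi(\cdot-\beta)+\Gamma+g$ is a probability density, and $\|a-\varphi\|_{L_1}\to0$. Its coefficients $a_j=\int H_ja/\sqrt{j!}$ satisfy

$$a_1=0,\qquad|a_j|\le\beta^2\quad(2\le j\le2J),\qquad|a_j|=O\big(\eta(JL)^j\big)\quad(j>2J). \tag{A.9}$$

In particular, $a$ has second moment $1+o(1)$ and a bounded fourth moment.

**Step 2: The testing problem.** For a unit vector $u$, let $W$ have density $a$ along $u$ and an independent standard Gaussian component on $u^\perp$. Let $\widetilde Y$ be an independent uniform sign, and put $Z=\widetilde YW$. Denote the law of $(Z,\widetilde Y)$ by $Q_u$.

Define $Q_0$ in the same way with $W\sim\mathcal N(0,I_d)$. It satisfies (1) with $\theta^*=0$, $\mathbb E\nu^2=1$ and $\mu=\sqrt{2/\pi}$. Let $\mathbb Q_0=Q_0^N$, and let $\mathbb Q_1$ be the average of $Q_u^N$ over uniform $u$.

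**Step 3: Proof of (i).** We add a rare component to $Q_u$ so that (1) holds with parameter $\beta u$. Write $t=\langle Z,u\rangle$. Under $Q_u$, the component of $Z$ on $u^\perp$ is standard Gaussian and independent of $(t,\widetilde Y)$. The signed measure $\mathbb E[\widetilde Y-\beta t;\ t\in\cdot\,]$ has density
$$b(t)=\tfrac12\big\{(1-\beta t)a(t)-(1+\beta t)a(-t)\big\}.$$
This is linear in $a$, so we can bound $\int|b|$ one summand of $a$ at a time.

- The summand $\varphi(\cdot-\beta)$ gives $\{\tanh(\beta t)-\beta t\}\{\varphi(t-\beta)+\varphi(t+\beta)\}/2$. It contributes $O(\beta^2)$, since $|\tanh x-x|\le x^2$.
- The summand $\Gamma$ contributes at most $\eta\{1+\beta(JL+1)\}$.
- The even summand $g$ gives $-\beta tg(t)$. It contributes $O(\beta\eta L^{2J})$.

By (A.8), $\int|b|\le2\eta$ for large $d$.

Let $R_u$ be the finite measure under which $t$ has density $\eta|b(t)|/2$, the component on $u^\perp$ is independent standard Gaussian, and
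$$\widetilde Y=\beta t-2\operatorname{sgn}(b(t))/\eta.$$
Its mass is at most $\eta^2$. Let $P_u$ be $Q_u+R_u$, normalized to a probability measure. The contribution of $R_u$ cancels $b$ exactly, so $P_u$ satisfies (1) with $\theta^*=\beta u$. Moreover, $\mathbb E_{P_u}\nu^2\le1+o(1)+4\le9$.

Since $a$ has a bounded third absolute moment, $\int t^2\,dR_u=O(\eta)$. Hence $\Sigma=I_d+o(1)uu^\top$ under $P_u$. The feature distribution is also within $o(1)$ of $\mathcal N(0,I_d)$ in total variation. Because $\int\min(|t|,2)\varphi(t)\,dt>3/4$, it follows that $\mu\ge1/2$ for large $d$.

The assumed accuracy equals $\sqrt2\,d^{-\kappa/2}\eta L=o(\beta)$. Consider the test that rejects $\mathbb Q_0$ when $\|\widehat\theta\|_2>\beta/2$. It errs with probability at most $e^{-s}$ under $Q_0^N$ and under each $P_u^N$. Since
$$Q_u^N\le(1+\eta^2)^NP_u^N\le e^{s/2}P_u^N,$$
it errs with probability at most $e^{-s/2}$ under $\mathbb Q_1$.

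**Step 4: Proof of (ii).** In $f$, substitute $Z_i=\widetilde Y_iW_i$ and average over the signs. This preserves both expectations and increases neither the degree nor the variance under $\mathbb Q_0$. We may therefore assume that $f$ is a polynomial in $W_1,\dots,W_N$.

Write $\bar H_j=H_j/\sqrt{j!}$. Given $u$, the likelihood ratio is square integrable and equals $\prod_i\sum_ja_j\bar H_j(\langle W_i,u\rangle)$. For unit $u,v$ and standard Gaussian $W$,
$$\mathbb E\,\bar H_j(\langle W,u\rangle)\bar H_l(\langle W,v\rangle)=\mathbf 1(j=l)\langle u,v\rangle^j.$$
Let $\Lambda$ be the projection of the averaged likelihood ratio onto polynomials of degree at most $D$. With $u,v$ independent and uniform,
$$\mathbb E_{\mathbb Q_0}\Lambda^2=\sum_{j_1+\dots+j_N\le D}\Big(\prod_ia_{j_i}^2\Big)\,\mathbb E\langle u,v\rangle^{j_1+\dots+j_N}.$$

Put $x=\sqrt{D/d}$. Odd moments of $\langle u,v\rangle$ vanish. For even $n\le D$, we have $\mathbb E\langle u,v\rangle^n\le(n-1)!!\,d^{-n/2}\le x^n$. Consequently,
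$$\mathbb E_{\mathbb Q_0}\Lambda^2\le\exp\Big(N\sum_{j\ge1}a_j^2x^j\Big).$$
Since $L^2x=d^{-\kappa}$, (A.8) and (A.9) give
$$N\sum_{j\ge1}a_j^2x^j\le O(N\beta^4)+O(s)\sum_{j>2J}(J^2d^{-\kappa})^j=o(1)+O\big(d^{1-(2J+1)\kappa}\big)=o(1).$$
Thus $\operatorname{Var}_{\mathbb Q_0}\Lambda=o(1)$. Finally, $\mathbb E_{\mathbb Q_1}f-\mathbb E_{\mathbb Q_0}f=\operatorname{Cov}_{\mathbb Q_0}(\Lambda,f)$, and the Cauchy–Schwarz inequality completes the proof. ∎

## B Discussion: Limitations and Future Work

**Limitations.** As in the theorem of [1], the feature map is fixed, the conditional mean is linear, and the estimators depend on the confidence level. The estimator of Theorem 4.1 involves a combinatorial search. The convex estimator needs a lower bound on $\mu$, and its guarantee has the factor $\mu^{-3}$ in place of the optimal $\mu^{-1}$. The barrier concerns low-degree polynomials and requires $N$ to be at least a sufficiently large power of $d$.

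**Future Work.** We leave open the computational trade-off for $p<2$, and the trade-off when $N$ is nearly linear in $d$. A reduction from a standard hardness assumption would strengthen Theorem 4.6.
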